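# Jordan Centers Locate Typical Infection Sources in Tree-Like Networks With Unknown Heterogeneous Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the Jordan center of an infected set is from the infection source when the spreading model, the elapsed time and the rates of the individual nodes are all unknown. For a badly placed source, the error can grow linearly with time. We show that such sources are rare, however the rates are arranged. Consider a unimodular tree with bounded degrees of at least three, such as the universal cover of a finite network seen from a uniformly chosen source. The spreading probabilities are arbitrary subject to fixed lower bounds. For the SIR and SIS models, these bounds must give a reproduction number above one. For the SIS model, a node must also be at least as likely to stay infected as to become infected. Under each of the SI, SIR, SIRI and SIS models, we prove that the error exceeds $K$ hops with probability at most $Ce^{-cK}$, uniformly in the network, the rates and the elapsed time. For the SI model, we obtain the same bound on bounded-degree graphs with cycles that are hyperbolic and expanding at the scale of the outbreak. In contrast, the distance (rumor) center and the betweenness center can have linear error with probability close to one, even for a typical source on the 3-regular tree.

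## I. Introduction

An infection is a disease, a rumor or any other state that passes at random between neighbors in a network. Four discrete time models of it are common. A node stays infected in the Susceptible-Infected (SI) model, and may recover permanently in the Susceptible-Infected-Recovered (SIR) model. After recovery, it may relapse in the SIRI model or be reinfected in the SIS model. The source estimation problem is to find the first infected node from one snapshot.

Shah and Zaman [2] introduced the rumor center for the SI model. They later showed that it detects the source with positive probability on random trees with i.i.d. spreading times [3]. Khim and Loh [4] constructed confidence sets on regular trees. Zhu and Ying [5], [6] and Luo, Tay and Leng [7] showed that on trees, a most likely infection path starts at a Jordan center, that is, a node that minimizes the largest distance to an observed infected node. Luo, Tay and Leng [1] then asked whether one estimator can serve all four models without knowledge of the rates. They answered this under the most likely path criterion, with restrictions on how much the rates may vary, and for the SIS model only on homogeneous regular trees.

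That criterion does not bound the distance to the true source. The strongest such bound for heterogeneous rates that we know is [6, Theorem 2]. It gives bounded error under the SIR model if $b\alpha>1$, where every node has at least $b$ children and every infection probability per slot is at least $\alpha$. In this regime, the infection advances one hop in every slot along some path of each surviving branch, so differences in rates do not affect its speed. The persistence results of [8] concern homogeneous regular trees. When $b\alpha<1$, different branches may advance at different speeds, and it is argued in [1, Section II] that very unequal rates must bias every estimator that does not know them.

We show that the Jordan center suffers this bias at only a few sources. The network and its rates are fixed first, possibly by an adversary, and the source is then chosen uniformly. For infinite networks, this is expressed by unimodularity. Our contributions are the following.

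(i) On unimodular trees with bounded degrees of at least three, the error of the Jordan center has an exponential tail, uniformly in time, under all four models (Theorem 1). For the SI and SIRI models, any positive lower bound on the probabilities suffices. For the SIR and SIS models, the lower bounds must give a reproduction number above one, and the SIS model needs the monotonicity condition used in [1]. No independence or regularity of the degrees or rates is assumed.

(ii) Under the same degree and rate conditions, the bound holds on every finite network with a uniform source, on the event that the ball of radius $2t$ around the source is a tree, where $t$ is the elapsed time (Corollary 1).

(iii) For the SI model, and for spreading with arbitrary delays in a fixed interval $[1,\Lambda]$, the bound extends to bounded-degree graphs with cycles that are hyperbolic and expanding at scale $t$ (Theorem 2).

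(iv) On some networks covered by Theorem 1, the distance and betweenness centers have error proportional to $t$ with probability close to one (Theorem 3). The Jordan center can have such an error for a worst-case source (Proposition 4).

The classical way to show that two branches reach nearly the same depth is the argument of Dekking and Host [9], extended to other graphs in [10]. It uses branches with the same law, which we do not have. We use ranks instead. Take a random walk from the source to a node $y$, and then an independent walk from $y$. Seen from $y$, the source and the new endpoint are exchangeable, so the source is rarely better placed than almost all of the endpoints. The infection reaches many of these endpoints quickly, and travels as far from them in other directions. This construction of exchangeable samples is due to Besag and Clifford [12], who used it for significance tests. We combine it with the mass transport principle [11] and a restart argument of the kind used in oriented percolation [13].

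Section II gives the model and assumptions. Section III treats trees, and Section IV treats graphs with cycles. Section V contains the negative results, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Infection Spreading Model

We use the models of [1]. A *network* is a connected graph $G=(V,E)$ with probabilities $p_{\mathbf s}(v)$, $p_{\mathbf i}(v)$ and $p_{\mathbf r}(v)$ at each node $v$. At time 0, only the source $s^*$ is infected. Nodes update independently given the current states. A node $v$ is infected in the next slot with probability

- $p_{\mathbf i}(v)$ if it is infected now;
- $p_{\mathbf r}(v)$ if it is recovered;
- $p_{\mathbf s}(v)$ if it is neither and has an infected neighbor;
- $0$ otherwise.

In the SIRI model, a node that loses the infection becomes recovered. The SIR model is the case $p_{\mathbf r}\equiv0$, and the SI model is the case $p_{\mathbf i}\equiv1$. In the SIS model, a node that loses the infection returns to its initial state.

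At a fixed but unknown time $t$, each infected node is reported independently with probability $q\in(0,1]$. The set of reported nodes is $V_{\mathbf i}$.

**Assumption 1.** There are integers $b\ge2$ and $\Delta$, and constants $\alpha\in(0,1]$ and $\gamma\in[0,1]$, such that every node $v$ satisfies $b+1\le\deg v\le\Delta$ and $p_{\mathbf s}(v)\ge\alpha$. In addition:

(a) under the SIRI model, $p_{\mathbf i}(v)\ge\alpha$ and $p_{\mathbf r}(v)\ge\alpha$;

(b) under the SIR and SIS models, $p_{\mathbf i}(v)\ge\gamma$ and
$$\frac{b\alpha}{1-\gamma(1-\alpha)}>1; \tag{1}$$

(c) under the SIS model, $p_{\mathbf s}(v)\le p_{\mathbf i}(v)$.

For the SIR model, (1) says exactly that the weakest admissible infection can survive on the $(b+1)$-regular tree. For the SIS model, it is a sufficient condition for survival.

### B. Typical Sources and the Error Distance

**Definition 1 (Unimodular network [11]).** A random network with source $(G,s^*)$ is *unimodular* if
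$$\mathbb E\sum_{x\in V}f(G,s^*,x)=\mathbb E\sum_{x\in V}f(G,x,s^*) \tag{2}$$
for every nonnegative measurable $f$ that is invariant under isomorphisms of networks. We then call the source *typical*.

Every finite network with a uniform source is unimodular. So is its universal covering tree with the probabilities lifted, because reversal is a bijection on non-backtracking paths. Other examples are regular trees with any automorphism-invariant random rates, and unimodular Galton–Watson trees with i.i.d. rates [11].

**Definition 2 (Jordan center and error distance).** Let $d$ be the hop distance. A *Jordan center* is a node $x\in V$ that minimizes $\max_{v\in V_{\mathbf i}}d(x,v)$. The *error distance* $\mathrm{Err}_t$ is the largest distance from $s^*$ to a Jordan center. We set $\mathrm{Err}_t=0$ if $V_{\mathbf i}$ is empty.

### C. Some Notations and Definitions

We orient a tree away from $s^*$. The *depth* of a node is its distance from $s^*$.

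| Symbol | Meaning |
|---|---|
| $B(x,r)$ | the nodes within distance $r$ of $x$ |
| $T_x$ | the subtree formed by $x$ and its descendants |
| $F_n(x,\cdot)$ | the law of the endpoint of $n$ steps from $x$, each to a uniform child |
| $N_n(x,\cdot)$ | the law of the endpoint of $n$ steps of non-backtracking random walk from $x$ |
| $P_G$ | probability conditioned on the network and the source |
| $C,c$ | positive constants that depend only on the constants in the assumptions and on $q$, and may change between occurrences |

A set of nodes is *$\delta$-hyperbolic* [15] if any four of its nodes satisfy
$$d(x,y)+d(z,w)\le\max\{d(x,z)+d(y,w),\ d(x,w)+d(y,z)\}+2\delta. \tag{3}$$
Trees are 0-hyperbolic. As in [5], [6], we control the Jordan center through two distant observed nodes.

**Lemma 1.** *Suppose that $V_{\mathbf i}\subset B(s^*,R)$. Then $\mathrm{Err}_t\le2R$. If moreover $B(s^*,2R)$ is $\delta$-hyperbolic and some $v,v'\in V_{\mathbf i}$ satisfy $d(v,v')\ge2R-K$, then $\mathrm{Err}_t\le K+2\delta$.*

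*Proof.* A Jordan center $x$ is within $R$ of every observed node, which gives the first claim. By (3), $d(x,s^*)+d(v,v')\le2R+2\delta$. ∎

## III. Source Estimation for Trees

In this section, $G$ is a tree that satisfies Assumption 1. We drive the infection by independent uniform variables $U(v,n)\in[0,1]$. Node $v$ is infected at time $n$ if and only if $U(v,n)$ is at most the applicable probability.

For a connected set $W$ containing $x$, the *$W$-process from $(x,u)$* is the infection on the subgraph $W$ that starts afresh from $x$ at time $u$. It uses the variables $U(v,n)$ with $v\in W$ and $n>u$. A pair $(x,u)$ is a *seed* of a process if $x$ is infected at time $u$ and, except under the SIS model, was never infected before.

**Lemma 2.** *Consider a $T_z$-process started from $z$, and let $x\in T_z$.*

*(a) Let $(x,u)$ be a seed, and let $W$ be $T_x$ or $\{x\}$. A node infected at some time in the $W$-process from $(x,u)$ is infected at that time in the $T_z$-process. Seeds of the former are seeds of the latter.*

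*(b) If $v\in T_x$ is infected at time $n$, then for some $u\le n$ it is infected at time $n$ in the $T_x$-process from $(x,u)$.*

*Proof.* Under the SI, SIR and SIRI models, a node is first infected by its parent, and afterwards depends only on its own variables. The two processes therefore coincide on $W$ from the first infection of $x$ onward.

Under the SIS model, join $(v,n-1)$ to $(v,n)$ if $U(v,n)\le p_{\mathbf i}(v)$. Join $(w,n-1)$ to $(v,n)$ for all neighbors $w$ of $v$ if $U(v,n)\le p_{\mathbf s}(v)$. By Assumption 1(c), $v$ is infected at time $n$ exactly when a chain of such links leads from the starting pair to $(v,n)$. Concatenating chains gives (a). Cutting a chain at its last visit to $x$ gives (b). ∎

### A. A Homogeneous Process Inside the Infection

We first find a homogeneous branching process inside the infection. Branching processes of infections that meet a deadline also appear in [6]. Here we need, in addition, the exact law of their positions.

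**Proposition 1.** *There are an integer $D$ and a random subset $\Pi$ of $\{1,\dots,b\}$ with $\mathbb E|\Pi|>1$, depending only on the model and on $\alpha,\gamma,b$, with the following property. From any $(x,u)$, using auxiliary randomness, one can grow a family tree of seeds of the $T_x$-process from $(x,u)$, called its* skeleton*, such that:*

*(a) The sets of labels of the offspring of its members are independent copies of $\Pi$. The members of generation $n$ are seeds $(y,u')$ with $u'\le u+Dn$, at distinct nodes $y$ that lie $n$ hops below $x$. Constructing them uses no variable $U(v,m)$ with $m>u+Dn$.*

*(b) Given the labeled family tree, the node of any specified member of generation $n$ has law $F_n(x,\cdot)$.*

*(c) Given the construction up to generation $n$, the $T_y$-processes from the members $(y,u')$ of that generation are independent and have their unconditioned laws.*

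The proof is in Appendix A. Let $Z_n$ be the size of generation $n$, and let $\theta>0$ be the survival probability of the skeleton. Fix $\mu$ with $1<\mu<\min\{2,\mathbb E|\Pi|\}$. For some $\epsilon_0>0$,
$$\mathbb P(Z_n>0,\ \text{extinction})+\mathbb P(0<Z_n\le\epsilon_0n)\le Ce^{-cn},\qquad \mathbb P(Z_n\ge\mu^n)\to\theta. \tag{4}$$
These are standard facts about supercritical Galton–Watson processes [14]. The first holds because $\mathbb P(Z_n=0)$ and $\mathbb E\,2^{-Z_n}$ both converge geometrically to $1-\theta$. The second follows from the Kesten–Stigum theorem.

The infection may survive although its first skeleton dies. The next result, proved in Appendix B, covers this case.

**Proposition 2.** *Fix the network, the source and an integer $j\ge1$. For every node $x$ at depth $2j$, with at most one exception, let $\mathcal E_x$ be an event of probability at least $\theta/4$ for the $T_x$-process, with time measured from its start. With probability at least $1-Ce^{-cj}$, one of the following holds:*

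*(a) no node of depth greater than $j$ is ever infected;*

*(b) there are at least $cj$ seeds $(x,u)$, with distinct nodes $x$ at depth $2j$ and with $u\le(2D+1)j$, whose $T_x$-processes satisfy $\mathcal E_x$.*

### B. Comparing Branches Near a Typical Source

Let $a$ be a real function of directed edges that is measurable and invariant under isomorphisms of networks. Write $a_y(x)$ for its value on the last edge of the path from $y$ to $x$, and put $a(x)=a_{s^*}(x)$. Fix $m\ge1$ and $\eta\in(0,1)$. If $d(x,y)=m$, we call $x$ *extreme for $y$* when
$$N_m\big(y,\{v: a_y(v)\ge a_y(x)\}\big)<\eta.$$
Let $\psi(x)=N_m(x,\{y: x\text{ is extreme for }y\})$. The next lemma is the only use of unimodularity in this section.

**Lemma 3.** *If $(G,s^*)$ is unimodular, then for every $\ell\ge0$,*
$$\mathbb E\sum_{x:\,d(s^*,x)=\ell}\psi(x)\le\Delta^{\ell+1}\eta.$$

*Proof.* The nodes that are extreme for $y$ have total $N_m(y,\cdot)$-mass less than $\eta$. To see this, apply the definition to one with the smallest value of $a_y$. We also have $\deg(x)N_m(x,y)=\deg(y)N_m(y,x)$. Hence (2) gives
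$$\mathbb E\,\psi(s^*)=\mathbb E\sum_xN_m(x,s^*)\mathbf 1\{x\text{ is extreme for }s^*\}\le\Delta\eta.$$
Now apply (2) to $f(G,y,x)=\psi(x)\mathbf 1\{d(x,y)=\ell\}$. A sphere of radius $\ell$ has at most $\Delta^\ell$ nodes, and the claim follows. ∎

For a directed edge $e$ with head $x$, run the infection from $x$ in the component of $G-e$ that contains $x$. Let $H_n(e)$ be the largest distance from $x$ of a node infected within $n$ slots. We write $H_n(x)$ when $e$ comes from the parent of $x$. The *$\eta$-quantile of $H_n$* is the function
$$a(e)=\max\{r\in\mathbb Z: P_G(H_n(e)\ge r)\ge\eta\}.$$

The main step is the following comparison, proved in Appendix C. Near a typical source, a height that one branch reaches with probability exponentially small in $k$ is exceeded by every other branch with constant probability, given $O(k)$ extra slots.

**Proposition 3.** *There is a constant $k_*$ such that the following holds when $(G,s^*)$ is unimodular. Let $n\ge0$, $\ell\ge1$ and $k\ge\max\{k_*,4\ell\}$ be integers. Put $\eta=\mu^{-k/5}$, and let $a$ be the $\eta$-quantile of $H_n$. With probability at least $1-100\Delta^{3\ell+1}\eta$, all distinct nodes $x,x'$ at depth $\ell$ satisfy*
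$$P_G\big(H_{n+4Dk}(x')>a(x)\big)\ge\theta/4.$$

### C. Error Distance of the Jordan Center

Propositions 2 and 3 show that many branches come close to the greatest depth reached by the infection. Lemma 1 then yields our main result, whose proof is in Appendix D.

**Theorem 1.** *Let $(G,s^*)$ be a unimodular tree network that satisfies Assumption 1 almost surely. Under the SI, SIR, SIRI or SIS model, for all $t$ and $K$,*
$$\mathbb P(\mathrm{Err}_t>K)\le Ce^{-cK},$$
*where $C$ and $c$ depend only on $\alpha,\gamma,b,\Delta$ and $q$.*

**Corollary 1.** *Let $G$ be any finite network that satisfies Assumption 1, and let $s^*$ be uniform. Under each of the four models, with the same constants,*
$$\mathbb P\big(\mathrm{Err}_t>K\ \text{and } B(s^*,2t)\text{ induces a tree}\big)\le Ce^{-cK}.$$

*Proof.* If the ball induces a tree, identify it with the corresponding ball of the universal cover. The two infections then agree up to time $t$. In either graph, a Jordan center is within distance $t$ of every observed node, so its shortest paths to those nodes stay in the ball. The Jordan centers are therefore the same in both graphs. Apply Theorem 1 to the cover. ∎

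Thus a ball of radius $O(\log(1/\epsilon))$ around a Jordan center misses the source with probability at most $\epsilon$ in the setting of Theorem 1.

The exponential form of the tail cannot be improved. Take the SIR model on the $(b+1)$-regular tree with $q=1$, $p_{\mathbf i}\equiv0$ and $p_{\mathbf s}\equiv\alpha\in(1/b,1)$. With probability at least $e^{-C(K+1)}$, the infection follows a single path for $K+1$ slots and then survives. On this event, $\mathrm{Err}_t>K$ for all $t>K$.

## IV. Source Estimation for SI Infection Spreading in Graphs With Cycles

Without recovery, the rank argument applies to each realization and needs no independence. Give each directed edge a delay $\tau(x,y)\in[1,\infty)$, regarded as part of the network. Let $d_\tau(x,y)$ be the least total delay of a path from $x$ to $y$. We observe
$$V_{\mathbf i}=\{v: d_\tau(s^*,v)\le t\}.$$
The SI model with $q=1$ is the case $\tau(x,y)=\tau_y$, where the $\tau_y$ are independent geometric variables with parameters $p_{\mathbf s}(y)$. Adding such independent variables to a network preserves (2).

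**Assumption 2.** There are constants $\Delta,\delta,A$ and $\rho\in(0,1)$ such that degrees are at most $\Delta$, and:

(a) every set of nodes of diameter at most $4t$ is $\delta$-hyperbolic;

(b) the transition probabilities of simple random walk satisfy $Q^n(x,y)\le A\rho^n$ for all $x,y$ and $n\le t$.

Every nonamenable hyperbolic graph of bounded degree satisfies this for all $t$. So does a finite graph that agrees with such a graph on all balls of a sufficiently large radius proportional to $t$. Examples include quotients of hyperbolic tilings with large injectivity radius. Leaves and short cycles are allowed.

**Theorem 2.** *Let $(G,\tau,s^*)$ be unimodular and satisfy Assumption 2 almost surely. For all integers $k,L\ge1$,*
$$\mathbb P\Big(\mathrm{Err}_t>L+4k+2\delta\ \text{ and }\max_{x\in B(s^*,2k)}d_\tau(s^*,x)\le L\Big)\le Ce^{-ck},$$
*where $C$ and $c$ depend only on $\Delta,\delta,A,\rho$.*

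*In particular, $\mathbb P(\mathrm{Err}_t>K)\le Ce^{-cK}$ if all delays lie in $[1,\Lambda]$, and also under the SI model with $p_{\mathbf s}\ge\alpha>0$. The constants then also depend on $\Lambda$ or $\alpha$.*

The proof is in Appendix E. For a finite graph with fixed bounded delays, the conclusion is deterministic: it bounds the fraction of nodes that the Jordan center would miss by more than $K$ hops.

## V. Comparison With Other Estimators and With Worst-Case Sources

A *distance center* minimizes the sum of the distances to $V_{\mathbf i}$. Under the SI model on a tree, it is the rumor center [2]. A *betweenness center* of a tree lies between the largest number of pairs of nodes of $V_{\mathbf i}$. Both perform worse than the Jordan center in the simulations of [1]. The next result, proved in Appendix F, shows that the gap can be of order $t$.

**Theorem 3.** *For every $\epsilon>0$, there are $\alpha,c_0>0$ with the following property. For every sufficiently large $t$, there is a unimodular assignment $p_{\mathbf s}(v)\in\{\alpha,1\}$ on the 3-regular tree such that, under the SI model with $q=1$, all distance and betweenness centers are at least $c_0t$ hops from $s^*$ with probability at least $1-\epsilon$.*

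Theorem 1 applies to these same networks, with constants that do not depend on $t$. They consist of slow and fast communities joined by rare edges. The first entry into a fast community produces almost all of the infected nodes, and so attracts both centers.

Finally, the source in Theorem 1 cannot be chosen by an adversary.

**Proposition 4.** *Let $0<\alpha<1/8$ and $t=4m$. On the 3-regular tree, there are a source and an assignment $p_{\mathbf s}(v)\in\{\alpha,1\}$ for which the SI model with $q=1$ has $\mathrm{Err}_t=m$ with probability tending to one as $m\to\infty$.*

*Proof.* Take $z$ at depth $m$. Let $p_{\mathbf s}=1$ on $T_z$ and on the path from $s^*$ to $z$, and let $p_{\mathbf s}=\alpha$ elsewhere. Then $T_z$ is infected exactly to distance $3m$ from $z$.

At most $(m+1)2^{2m}$ nodes outside $T_z$ are at distance $2m$ from the path. Infecting a given one requires $2m$ successes in $4m$ trials, which has probability at most $2^{4m}\alpha^{2m}$. So, except with probability at most $(m+1)(8\alpha)^{2m}$, we have $V_{\mathbf i}\subset B(z,3m)$. Two infected nodes are $6m$ apart, so $z$ is then the only Jordan center. ∎

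## VI. Conclusion

Under Assumption 1, the Jordan center locates a typical source in a tree network with bounded error in all four spreading models, for every arrangement of degrees and rates. The distance and betweenness centers do not have this property. Our results concern one source and rates that are constant in time. We have not treated recovery on graphs with cycles at the scale of the outbreak, and we do not know the weakest condition that can replace (1).

## Appendix A: Proof of Proposition 1

Let $\xi_0=1$. For the SI and SIRI models, let $\xi_1,\xi_2,\dots$ be independent Bernoulli($\alpha$) variables. For the SIR and SIS models, let $\xi_i$ be the product of the first $i$ terms of a sequence of independent Bernoulli($\gamma$) variables. Let $\zeta_{h,i}$ be further independent Bernoulli($\alpha$) variables, and put
$$\Pi=\{h\le b:\ \xi_{i-1}\zeta_{h,i}=1\text{ for some }1\le i\le D\}.$$
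As $D\to\infty$, $\mathbb E|\Pi|$ tends to $b$ in the first case, and to the left side of (1) in the second. Fix $D$ with $\mathbb E|\Pi|>1$.

We now construct the offspring of $(x,u)$. Choose children $y_1,\dots,y_b$ of $x$ uniformly without replacement. Let $\tau_h$ be the first $i\ge1$ such that $x$ is infected at time $u+i-1$ in the $\{x\}$-process from $(x,u)$, and $U(y_h,u+i)\le p_{\mathbf s}(y_h)$. If $\tau_h$ is finite, then $(y_h,u+\tau_h)$ is a seed.

Realize the Bernoulli variables that define $\xi$ as $\mathbf 1\{U(x,u+i)\le\alpha\}$ in the first case, and as $\mathbf 1\{U(x,u+i)\le\gamma\}$ in the second. By Assumption 1, $\xi_i=1$ implies that $x$ is infected at time $u+i$ in the $\{x\}$-process.

Set $\zeta_{h,i}=\mathbf 1\{U(y_h,u+i)\le\alpha\}$ for $i\le\tau_h$, and use auxiliary coins for $i>\tau_h$. Given the variables of $x$, the time $\tau_h$ is a stopping time for those of $y_h$. Hence $\Pi$ has the law defined above, whichever children were chosen. Moreover, $h\in\Pi$ implies $\tau_h\le D$. The offspring of $(x,u)$ are the seeds $(y_h,u+\tau_h)$ with $h\in\Pi$.

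This step reads the variables of $x$ up to time $u+D$, and those of $y_h$ up to time $u+\min\{\tau_h,D\}$. It reads no variable used by the subtree processes of the offspring, and their subtrees are disjoint. Iterating and using Lemma 2(a) gives (a) and (c). The sets $\Pi$ are independent of all the choices of children, and each $y_h$ is a uniform child. This gives (b). ∎

## Appendix B: Proof of Proposition 2

Say that an SIS outbreak is *over* when no node is infected. Say that an SIR outbreak is *over* when no infected node has a child that was never infected. SI and SIRI outbreaks are never over.

An SIS outbreak that is not over has a seed at the current time. In the other models, an outbreak that is not over has a node with a never-infected child, and this node is infected or can relapse. A seed then appears within two slots with conditional probability at least $\alpha^2$.

We proceed in rounds, the first of which grows the skeleton from $(s^*,0)$. Suppose that a round starts at time $u$ and that the last nonempty generation of its skeleton is $n$. This is known by time $u+D(n+1)$. From then on, wait until there is a seed or the outbreak is over. In the first case, start a new round from that seed, breaking ties by a fixed rule. The new skeleton uses only variables that have not been read.

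Given the past, the skeleton of a round survives with probability $\theta$. By (4) and the bound on waiting times, the duration $S$ of a round satisfies $P_G(S>m,\ \text{failure}\mid\text{past})\le Ce^{-cm}$. Hence, for a small constant $\lambda>0$,
$$E_G\big[e^{\lambda S}\mathbf 1\{\text{failure}\}\mid\text{past}\big]\le1-\theta/2.$$
Summing over the number of failed rounds shows that their total duration has a bounded exponential moment. So, except with probability $Ce^{-cj}$, by time $j$ the outbreak is over or a surviving skeleton has started. In the first case, (a) holds.

At most $j+1$ skeletons start by time $j$, each at depth at most $j$. For each of them, the generation at depth $2j$ has index between $j$ and $2j$, and its members have times at most $(2D+1)j$. By (4), the probability that this generation is nonempty and has at most $\epsilon_0j$ members is at most $Ce^{-cj}$. If it has more members, then Proposition 1(c) and the Chernoff bound show that at least $\theta\epsilon_0j/8$ of them satisfy their events, except with probability $Ce^{-cj}$. A union bound over these skeletons completes the proof. ∎

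## Appendix C: Proof of Proposition 3

Apply Lemma 3 with $m=2k$. By Markov's inequality, with the stated probability,
$$\psi(x)\le\Delta^{-2\ell}/100\quad\text{for every $x$ at depth }\ell. \tag{5}$$
Fix a network and source that satisfy (5), and distinct nodes $x,x'$ at depth $\ell$. Put $g=d(x,x')$, so that $g\le2\ell\le k/2$. Define
$$\mathcal X=\{y: x\text{ is extreme for }y\},\qquad \mathcal A=\{v\in T_{x'}: a(v)\ge a(x)\}.$$

**Step 1: Most directions below $x'$ avoid $\mathcal X$.** Let $y$ lie $2k-g$ hops below $x'$. The path from $y$ enters $x$ from its parent, so $a_y(x)=a(x)$. Also,
$$N_{2k}(x,y)=N_g(x,x')F_{2k-g}(x',y)\ge\Delta^{-2\ell}F_{2k-g}(x',y).$$
Thus (5) gives $F_{2k-g}(x',\mathcal X)\le1/100$.

Call a node $z$ lying $k-g$ hops below $x'$ *good* if $F_k(z,\mathcal X)\le1/2$. By Markov's inequality,
$$F_{k-g}(x',\{z: z\text{ is not good}\})\le1/50. \tag{6}$$

**Step 2: A good node has many descendants in $\mathcal A$.** Let $z$ be good. Sample $y$ from $F_k(z,\cdot)$, and then $v$ from $N_{2k}(y,\cdot)$. With probability at least $\eta/2$, we have $a_y(v)\ge a(x)$.

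The walk from $y$ takes some number $i\ge0$ of steps toward $s^*$, and then moves only away from $s^*$. Each step toward $s^*$ has probability at most $1/2$. So $i\ge k$ has probability at most $2^{-k}$, which is at most $\eta/4$ if $k_*$ is large. If $i<k$, then $v$ lies $3k-2i$ hops below $z$, and $a_y(v)=a(v)$. Therefore
$$\mathbb P(i<k,\ v\in\mathcal A)\ge\eta/4.$$

Fix $i<k$ and a node $v$ lying $3k-2i$ hops below $z$. Let $w$ be its ancestor $k-i$ hops below $z$. A node $y$ that leads to $v$ lies in $T_w$ and satisfies $N_{2k}(y,v)\le2^{-i}F_{2k-i}(w,v)$. The probability of sampling $v$ is thus at most
$$F_{k-i}(z,w)\,2^{-i}F_{2k-i}(w,v)=2^{-i}F_{3k-2i}(z,v).$$
It follows that $\sum_{i<k}2^{-i}F_{3k-2i}(z,\mathcal A)\ge\eta/4$. Hence $F_r(z,\mathcal A)\ge\eta/8$ for some $r\in[k,3k]$.

**Step 3: A good node has a small chance of success.** The skeleton from $z$ reaches generation $r$ with probability at least $\theta$. By Proposition 1(b), its lexicographically first member in that generation then lies in $\mathcal A$ with probability at least $\eta/8$. By Proposition 1(c), the process from that member reaches height $a(x)$ within $n$ slots with probability at least $\eta$. Therefore
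$$P_G\big(H_{n+3Dk}(z)>a(x)\big)\ge\theta\eta^2/8. \tag{7}$$

**Step 4: Many good nodes are reached.** Consider generation $k-g$ of the skeleton from $x'$. By (4), it has at least $\mu^{k/2}$ members with probability at least $\theta/2$, if $k_*$ is large. Given the family tree, (6) and Proposition 1(b) show that the expected fraction of members that are not good is at most $1/50$. So at least half are good with conditional probability at least $24/25$.

By (7) and Proposition 1(c), the probability that none of these good members succeeds is at most
$$\exp\big(-\theta\eta^2\mu^{k/2}/16\big)=\exp\big(-\theta\mu^{k/10}/16\big).$$
This is at most $1/4$ if $k_*$ is large. The members are reached within $Dk$ slots, and $\frac\theta2\cdot\frac{24}{25}\cdot\frac34>\frac\theta4$. ∎

## Appendix D: Proof of Theorem 1

The case $t=0$ is trivial, so let $t\ge1$. Fix $j\ge1$ and put $\ell=2j$. A branch may be entered at any time, so we use one quantile for each entry time. For $0\le u\le t$, let
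$$k_u=Mj+\lfloor u/(4D)\rfloor,\qquad \eta_u=\mu^{-k_u/5},$$
and let $a_u$ be the $\eta_u$-quantile of $H_{t-u}$. We have
$$\sum_u\eta_u\le\frac{4D\,\mu^{-Mj/5}}{1-\mu^{-1/5}}.$$
We can therefore fix an integer $M\ge\max\{8,k_*\}$, independent of $j$ and $t$, such that
$$100\Delta^{3\ell+1}\sum_u\eta_u\le e^{-j}.$$

With probability at least $1-e^{-j}$, the conclusion of Proposition 3 holds for all the pairs $(n,k)=(t-u,k_u)$. Fix such a network and source. Let $a^*$ be the maximum of $a_u(x)$ over $u\le t$ and nodes $x$ at depth $\ell$, attained at $(u_0,x_0)$. Put $R=\ell+a^*$. This number depends on the network and the source, but not on the infection.

**No branch passes depth $R$ by time $t$.** Suppose that a node of depth greater than $R$ is infected at or before time $t$. By Lemma 2(b), for some $x$ at depth $\ell$ and some $u\le t$, the $T_x$-process from $(x,u)$ exceeds height $a_u(x)$ within $t-u$ slots. This has probability at most $\Delta^\ell\sum_u\eta_u\le e^{-j}$. We discard this event.

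**Many branches pass depth $R$ soon afterwards.** We have $t-u_0+4Dk_{u_0}\le t+4DMj$, and $H_n$ is nondecreasing in $n$. So every $x\ne x_0$ at depth $\ell$ satisfies
$$P_G\big(H_{t+4DMj}(x)>a^*\big)\ge\theta/4.$$
Apply Proposition 2 to these events. In its case (a), Lemma 1 gives $\mathrm{Err}_t\le2j$.

In case (b), put $J=(4DM+2D+1)j$. There are at least $cj$ nodes of depth greater than $R$, with distinct ancestors at depth $\ell$, that are first infected during $(t,t+J]$. Their pairwise distances are at least $2(a^*+1)$.

**These branches are visible in the snapshot.** Under the SI, SIR and SIS models, let $W$ be the set of nodes infected at time $t$. Under the SIRI model, let $W$ be the set of nodes infected at some time up to $t-1$. Each node $w$ found above is within distance $J+1$ of $W$:

- Under the SIS model, take the position at time $t$ of a chain that leads to the first infection of $w$.
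- Under the SI and SIR models, take the last ancestor of $w$ first infected by time $t$. It infects its child later, so it is still infected at time $t$.
- Under the SIRI model, take the last ancestor of $w$ first infected by time $t-1$.

Put $K_0=2\ell+2J$. If $2R\le K_0$, then $\mathrm{Err}_t\le K_0$ by Lemma 1. Otherwise, $W$ contains at least $cj$ distinct nodes at pairwise distances at least $2a^*-2J=2R-K_0$.

Whenever $W$ contains such a family, choose one as a function of $W$. Given the history that determines $W$, the nodes of $W$ belong to $V_{\mathbf i}$ independently, each with probability at least $q\alpha$. So the probability that a family exists but fewer than two of its nodes are reported is at most $Ce^{-cj}$. If two are reported, then Lemma 1 gives $\mathrm{Err}_t\le K_0$.

We have shown that $\mathbb P(\mathrm{Err}_t>K_0)\le Ce^{-cj}$. Since $K_0$ is a constant multiple of $j$, the theorem follows. ∎

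## Appendix E: Proof of Theorem 2

Since $\mathrm{Err}_t\le2t$, we may assume that $k\le t/2$. Every quadruple used below then has diameter at most $4t$. Write
$$(x|y)_w=\tfrac12\big(d(w,x)+d(w,y)-d(x,y)\big).$$
Then $(x|y)_w+(w|y)_x=d(x,w)$, and (3) is equivalent to
$$(x|y)_w\ge\min\{(x|z)_w,(z|y)_w\}-\delta. \tag{8}$$
Fix $\kappa\in(0,1/4)$ with $\Delta^{2\kappa}\rho<1$, and put $h=\kappa k$.

**Step 1: A random walk avoids a prescribed direction.** Let $d(x,v)\le t$, and let $X_0,\dots,X_k$ be simple random walk from $x$. We claim that, except with probability at most $\epsilon_k=Ce^{-ck}$,
$$d(x,X_k)>2h+2\delta\quad\text{and}\quad (X_k|v)_x\le h. \tag{9}$$
The first inequality fails with probability at most $\Delta^{2h+2\delta+1}A\rho^k$.

Suppose that the second fails, so that $d(x,v)>h$. Let $w$ be the node at distance $\lfloor h\rfloor$ from $x$ on a fixed shortest path to $v$. By (8), $(X_k|w)_x\ge\lfloor h\rfloor-\delta$, and hence $(X_0|X_k)_w\le\delta$. Repeatedly halving the walk and applying (8) gives
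$$(X_0|X_k)_w\ge\min_i(X_i|X_{i+1})_w-\delta\lceil\log_2k\rceil\ge\min_id(w,X_i)-1-\delta\lceil\log_2k\rceil.$$
So the walk visits $B(w,r)$, where $r=1+\delta+\delta\lceil\log_2k\rceil$. It cannot do so before time $\lfloor h\rfloor-r$. The probability of such a visit is therefore at most $\Delta^{r+1}A\rho^{\lfloor h\rfloor-r}/(1-\rho)$, which proves the claim.

**Step 2: Exchangeability.** For each node $x$, let $v(x)$ be a node farthest from $x$ among those with $d_\tau(x,v)\le t$. Break ties by i.i.d. uniform labels added to the network. Put $R(x)=d(x,v(x))$.

Bias the law of the network by $\deg s^*$. Probabilities under the original law are at most $\Delta$ times those under the biased law. Let $Y$ be the endpoint of a $k$-step walk from $s^*$. Let $X^1,\dots,X^N$ be the endpoints of independent $k$-step walks from $Y$.

By (2) and the identity $\deg(x)Q^k(x,y)=\deg(y)Q^k(y,x)$, the triples $(G,s^*,Y)$ and $(G,Y,s^*)$ have the same law. Hence $s^*,X^1,\dots,X^N$ are exchangeable as seen from $(G,Y)$. In particular, $R(s^*)>\max_iR(X^i)$ has probability at most $1/(N+1)$. Moreover, except with probability $(2N+1)\epsilon_k$, (9) holds for each of the following:

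- the walk from $s^*$ to $Y$, with target $v(s^*)$;
- the walks from $Y$ to $X^i$, with target $s^*$;
- the reversed walks from $X^i$ to $Y$, with target $v(X^i)$.

With $N=\lceil\epsilon_k^{-1/2}\rceil$, the exceptional events have total probability at most $Ce^{-ck}$.

**Step 3: Two distant infected nodes.** Outside these events, choose $X=X^i$ with $R(X)\ge R(s^*)$. Put $R=R(s^*)$, $v=v(s^*)$ and $v'=v(X)$.

We have $(v|Y)_{s^*}\le h$, and so $(v|s^*)_Y>h+\delta$. Since $(s^*|X)_Y\le h$, (8) forces $(v|X)_Y\le h+\delta$. It follows that $(v|Y)_X>h+\delta$. Since $(Y|v')_X\le h$, (8) now forces $(v|v')_X\le h+\delta$. Expanding these three upper bounds gives
$$d(v,v')\ge R+d(s^*,Y)+d(Y,X)+R(X)-6h-4\delta\ge2R-2h.$$

On the event in the theorem, $d_\tau(s^*,v')\le L+t$. Delays are at least one, so the last node of $V_{\mathbf i}$ on a fastest path from $s^*$ to $v'$ is within $L$ hops of $v'$. Lemma 1 gives $\mathrm{Err}_t\le L+2h+2\delta$, which proves the first assertion.

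For delays in $[1,\Lambda]$, take $L=2k\lceil\Lambda\rceil$. Under the SI model, the probability that some node of $B(s^*,2k)$ is uninfected at time $L$ is at most $\Delta^{2k+1}\mathbb P(\mathrm{Bin}(L,\alpha)<2k)$. This is at most $e^{-k}$ when $L$ is a large constant multiple of $k$. ∎

## Appendix F: Proof of Theorem 3

Let $\alpha=\min\{1/10,\epsilon/2000\}$, $\lambda=1+\alpha$ and $\phi=\lambda^{-t/4}$. Label the nodes *slow* ($p_{\mathbf s}=\alpha$) or *fast* ($p_{\mathbf s}=1$) by a stationary two-state Markov chain indexed by the tree. The chain moves from slow to fast with probability $\phi$, and from fast to slow with probability $\sqrt\phi$. It is reversible, so the labeling is automorphism-invariant and hence unimodular.

Below, "with high probability" refers to $t\to\infty$. The source is slow with high probability, and we condition on this.

To generate the labels, mark each node other than $s^*$ independently with probability $\phi$. A *gate* is a marked node with no marked ancestor. Gates are fast, and the chain continues independently below them. All remaining nodes are slow and form the component of the source.

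On this component, couple the infection with an auxiliary SI process in which every node is slow, and which is independent of the marks. A node is *exposed* when its parent is infected in the auxiliary process. Let $M_u$ be the number of nodes exposed by time $u$. The number of these that are still uninfected is $(M_u+3)/2$. It is a Galton–Watson process with one or two offspring and mean $\lambda$. Hence $M_u/\lambda^u$ has a finite positive limit almost surely [14].

Order the nodes by exposure time, breaking ties by a fixed rule. Let $g$ be the first marked node, $I$ its rank and $\sigma$ its exposure time. Then $g$ is a gate. The rank $I$ is geometric with mean $1/\phi$, and is independent of the auxiliary process. With high probability,
$$\sigma\le t/2\qquad\text{and}\qquad M_{u+1}\le(1+2\alpha)M_u\ \text{ for all }u\ge\sigma-1. \tag{10}$$
A mark occurs within distance $r$ of $s^*$ with probability at most $3\cdot2^r\phi$. So, with high probability, $d(s^*,g)\ge c_0t$, where $c_0=\frac18\log_2\lambda$. Put $n=2^{t-\sigma}$.

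**Infected nodes outside $T_g$.** A gate exposed at time $\sigma+i$ has fewer than $2^{-i}n$ infected nodes in its subtree. Condition on $I$ and on the auxiliary process, and suppose that (10) holds. The marks of rank greater than $I$ are still independent. Since $M_{\sigma-1}<I$, the expected number of infected nodes in the subtrees of the other gates, divided by $n$, is at most
$$\phi I\sum_{i\ge0}2^{-i}\big((1+2\alpha)^{i+1}-1\big)=\frac{8\alpha}{1-2\alpha}\,\phi I\le10\alpha\phi I.$$
We have $\mathbb E[\phi I]=1$. By Markov's inequality, the number of these nodes is at most $n/100$, except with probability $1000\alpha+o(1)$.

The component of the source contains at most $M_t+1$ infected nodes. This is at most $n/100$ with high probability, because $\lambda<\sqrt2$ and $n\ge2^{t/2}$. So at most $n/50$ infected nodes lie outside $T_g$.

**Infected nodes inside $T_g$.** The gate $g$ is infected at time $\sigma+1$. A node fewer than $t-\sigma$ hops below $g$ is infected by time $t$ unless its path from $g$ contains a slow node. That has probability at most $t\sqrt\phi=o(1)$. So, with high probability, each of the two subtrees below $g$ contains $(\frac12-o(1))n$ infected nodes.

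On these events, $T_g$ contains more than half of $V_{\mathbf i}$. From any node outside $T_g$, a step toward $g$ decreases the sum of the distances to $V_{\mathbf i}$. Hence all distance centers lie in $T_g$.

The node $g$ lies between $(\frac14-o(1))n^2$ or more unordered pairs of infected nodes. A node outside $T_g$ lies only between pairs with a member outside $T_g$, and there are at most $\frac n{50}\cdot\frac{51n}{50}$ such pairs. Hence all betweenness centers also lie in $T_g$.

The total exceptional probability is at most $1000\alpha+o(1)$, which is less than $\epsilon$ for large $t$. ∎
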